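# A short proof of the chi-square mixture limit in the Behrens-Fisher problem for high-dimensional factor models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the main theorem of Hyodo, Nishiyama and Pavlenko: under the null hypothesis, their oracle and data-driven two-sample statistics converge to the same weighted sum of chi-square variables. Their argument recovers the number of factors exactly, by means of random matrix theory. Ours bypasses this step, using Weyl's inequality and a second-moment bound for the noise. The statement in their technical report needs a correction, since it fails unless the squared noise variances sum to $o(p^2)$. We show that this condition is sufficient for every fixed upper bound on the number of factors, and that it is necessary already for normal data. The proof also covers upper bounds proportional to the sample size, under weaker noise conditions than the original argument requires.

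*Key words:* Eigenvalue ratio, High-dimensional data, Latent factor model, Two-sample test, Weyl's inequality.
*Mathematics Subject Classification.* 62H15, 62H25, 62E20.

## 1. Introduction

Let $\mathbf x_{g1},\ldots,\mathbf x_{gn_g}$, $g\in[\![2]\!]$, be two independent samples in $\mathbb R^p$ with means $\boldsymbol\mu_g$ and possibly different covariance matrices. The hypotheses of interest are

$$\mathcal H:\boldsymbol\mu_1=\boldsymbol\mu_2,\qquad \mathcal A:\boldsymbol\mu_1\ne\boldsymbol\mu_2, \tag{1.1}$$

and $p$ grows with $n=n_1+n_2$.

For weakly dependent coordinates, Bai and Saranadasa (1996) and Chen and Qin (2010) obtained normal limits for statistics based on the distance between the sample means. Common factors change the limit. Ma et al. (2015) found a weighted chi-square limit for equal covariance matrices. Hyodo, Nishiyama and Pavlenko (2022), henceforth HNP, treated unequal ones under the model

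$$\mathbf x_{gi}=\boldsymbol\mu_g+\mathbf B_g\mathbf z_{gi}+\boldsymbol\Psi_g^{1/2}\boldsymbol\epsilon_{gi}. \tag{1.2}$$

Here $\mathbf B_g$ is a non-random $p\times d_g$ matrix with $d_g\ge1$ fixed, and $\boldsymbol\Psi_g=\mathrm{diag}(\psi_{g1},\ldots,\psi_{gp})$ has positive non-random diagonal. Within each sample the factor entries $z_{gi\ell}$ are iid, and so are the noise entries $\epsilon_{gij}$. Their laws have mean zero, variance one and finite fourth moment. HNP take factors and noise to be uncorrelated. Our limit theorems need no assumption on their joint law within a sample.

The main result of HNP is the null limit of an oracle statistic and of its data-driven version (their Theorems 2 and 3). Most of the difficulty lies in the second. HNP show that the eigenvalue ratio estimator selects exactly $d_g$ factors, approximate the sample trace and the leading sample eigenvalues separately, and subtract. This uses an exact fourth-moment formula for quadratic forms and four lemmas of Ahn and Horenstein (2013). Among these are two-sided bounds on the noise eigenvalues, which come from random matrix theory. The Gaussian comparison theorems of Wang and Xu (2022) and Wang (2026) allow general covariance matrices, but they concern statistics without this eigenvalue-based centering.

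We compare the trailing sample eigenvalues directly with those of the unobserved noise. One chain of inequalities then shows that surplus factors do little harm, so exact selection is unnecessary. For a fixed upper bound on the number of factors, the only tools beyond elementary moment inequalities are Weyl's inequality, the law of large numbers and the central limit theorem in fixed dimension. An upper bound proportional to $n$ takes one more paragraph and the Efron-Stein inequality. No lemma of HNP or of Ahn and Horenstein is used.

Several ingredients are borrowed. The expansion of the oracle statistic is that of HNP, with shorter remainder estimates. The principle that surplus factors barely change a residual sum of squares is known from Bai and Ng (2002) and Moon and Weidner (2015), and (C.1) below is a form of the rank bound used in that literature; see also Liao et al. (2026). The argument against underestimation is the easy half of the usual analysis of ratio estimators, as in Lam and Yao (2012) and Ahn and Horenstein (2013). Concentration of eigenvalue counts through rank-one changes is also standard; see Guntuboyina and Leeb (2009). Our contribution is to combine these into a short proof and to identify the noise condition that the theorem needs.

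All references to statements of HNP are to their technical report. We have not compared it with the journal version.

Section 2 states the limit theorems. Section 3 shows why their assumptions must differ from those printed in HNP, and Section 4 concludes. The proofs are in the Appendix, where Parts A-C contain the whole proof of the main theorem.

### 1.1. Notational convention

We write $[\![m]\!]=\{1,\ldots,m\}$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The eigenvalues of a positive semidefinite matrix $\mathbf M$ are $\lambda_1(\mathbf M)\ge\lambda_2(\mathbf M)\ge\cdots$, continued by zeros. Singular values $\sigma_j$ follow the same convention. Convergence in distribution is written $\rightsquigarrow$, and "w.p.a.1" means with probability approaching one. We put $\kappa=\max\{3,\mathrm E\epsilon_{111}^4,\mathrm E\epsilon_{211}^4\}$.

## 2. Methodology and main results

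### 2.1. Asymptotic set up

The first two assumptions are those of HNP.

**(A1)** $n,p\to\infty$, with $n/p\to\eta\in(0,\infty)$ and $n_1/n_2\to\gamma\in(0,\infty)$.

**(A2)** $\max_j\psi_{gj}=o(p)$ and $\mathbf B_g^\top\mathbf B_h/p\to\mathbf A_{gh}$ for $g,h\in[\![2]\!]$, with $\mathbf A_{11}$ and $\mathbf A_{22}$ positive definite.

**(A3)** $s=o(p)$, where $s^2=\mathrm{tr}(\boldsymbol\Psi_1^2)+\mathrm{tr}(\boldsymbol\Psi_2^2)$.

HNP do not list (A3), but they use more than this. The estimate $\mathrm E(T_3^2)=O(p^{-1})$ in their Appendix C requires $s^2=O(p)$. By Theorem 3 below, whenever (A1) and (A2) hold and (A3) fails, the conclusion is false for normal data.

Put $D=d_1+d_2$ and

$$\mathbf B=\Big(\sqrt{n/n_1}\,\mathbf B_1,\ -\sqrt{n/n_2}\,\mathbf B_2\Big),\qquad \boldsymbol\Psi_0=\frac n{n_1}\boldsymbol\Psi_1+\frac n{n_2}\boldsymbol\Psi_2 .$$

By (A1) and (A2), $\mathbf B^\top\mathbf B/p$ converges to a nonzero positive semidefinite $D\times D$ matrix $\mathbf A$. The limit law will be that of

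$$Q=\sum_{\ell=1}^{D}\lambda_\ell(\mathbf A)\chi_\ell^2(1),$$

where the $\chi^2_\ell(1)$ are independent chi-square variables with one degree of freedom, independent of the data.

### 2.2. Asymptotic distribution of the oracle statistic

Let $\overline{\mathbf x}_g$ be the mean of the $g$th sample, and let $\mathbf S_g$ be its covariance matrix with divisor $n_g-1$. The oracle statistic is

$$T=\frac np\Big\{\|\overline{\mathbf x}_1-\overline{\mathbf x}_2\|^2-\frac{\mathrm{tr}(\boldsymbol\Psi_1)}{n_1}-\frac{\mathrm{tr}(\boldsymbol\Psi_2)}{n_2}\Big\}. \tag{2.1}$$

**Theorem 1.** *Under $\mathcal H$, (1.2) and (A1)-(A3), $T\rightsquigarrow Q$.*

*Proof.* Given in Appendix B. □

**Remark 1.** The proof does not use $n/p\to\eta$, so it also covers the wider regime of Remark 1 in HNP.

### 2.3. Data-driven test procedure

Choose non-random integers $k_{g,\max}$ with $d_g\le k_{g,\max}<p$, and define

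$$ER_g(k)=\frac{\lambda_k(\mathbf S_g)}{\lambda_{k+1}(\mathbf S_g)},\qquad \widehat d_g=\underset{1\le k\le k_{g,\max}}{\arg\max}\ ER_g(k),\qquad \widehat{\mathrm{tr}(\boldsymbol\Psi_g)}=\sum_{j>\widehat d_g}\lambda_j(\mathbf S_g).$$

Ties may be broken by any fixed rule, and a ratio with zero denominator is $+\infty$. The statistic $T_{FA}$ of HNP is (2.1) with $\widehat{\mathrm{tr}(\boldsymbol\Psi_g)}$ in place of $\mathrm{tr}(\boldsymbol\Psi_g)$.

**Theorem 2.** *Assume $\mathcal H$, (1.2) and (A1)-(A3). Then $T_{FA}=T+o_{\mathbb P}(1)$, and hence $T_{FA}\rightsquigarrow Q$, in each of the following cases.*

*(i) For both $g$, $k_{g,\max}$ is fixed or, more generally, $k_{g,\max}\,s^2=o(p^2)$.*

*(ii) $s^2=O(p)$ and, for both $g$, $\liminf\mathrm{tr}(\boldsymbol\Psi_g)/p>0$ and $k_{g,\max}\le c_gp-d_g-1$. Here $c_g\in(0,1]$ is a sufficiently small constant, determined by the sequence of models.*

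*Proof.* Given in Appendix C. □

Case (ii) gives a range of the form $k_{g,\max}\le\lfloor c_g\min\{p,n_g\}\rfloor-d_g-1$ used by HNP. They take that range from Ahn and Horenstein (2013), whose assumptions keep all noise variances bounded above and a positive fraction of them bounded away from zero. Those assumptions imply the noise conditions in (ii).

The critical values of HNP remain valid, although $\widehat d_g$ may be inconsistent. With $n_0=\min\{n_1,n_2\}$, put

$$\mathbf x_{0i}=\sqrt{n/n_1}\,(\mathbf x_{1i}-\overline{\mathbf x}_1)-\sqrt{n/n_2}\,(\mathbf x_{2i}-\overline{\mathbf x}_2),\qquad \mathbf S_0=\frac1{n_0-1}\sum_{i=1}^{n_0}\mathbf x_{0i}\mathbf x_{0i}^\top .$$

Let $\widehat D=\widehat d_1+\widehat d_2$ and $\widehat Q=\sum_{\ell\le\widehat D}p^{-1}\lambda_\ell(\mathbf S_0)\chi^2_\ell(1)$. Let $\widehat t_\alpha$ be the $(1-\alpha)$-quantile of $\widehat Q$ given the data.

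**Corollary 1.** *Under the assumptions of Theorem 2, $\widehat Q=Q+o_{\mathbb P}(1)$ and $\mathbb P(T_{FA}\ge\widehat t_\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

*Proof.* Given in Appendix D. □

## 3. Studies of the assumptions

The results of this section are not used in proving those of Section 2. By the *normal model* we mean (1.2) with all factor and noise entries independent standard normal.

### 3.1. The noise condition

**Theorem 3.** *In the normal model, assume $\mathcal H$, (A1) and (A2). If $T\rightsquigarrow Q$, or if $T_{FA}\rightsquigarrow Q$ for some choice of the $k_{g,\max}$, then (A3) holds.*

*Proof.* Given in Appendix E. □

For example, $\boldsymbol\Psi_g=\sqrt p\,\mathbf I_p$ is allowed by (A2) and has $s^2=2p^2$. It is therefore a counterexample to Theorems 2 and 3 of HNP as printed. This agrees with Corollary 1 of Wang and Xu (2022), in which many small eigenvalues can add a normal component to the limit of the Chen-Qin statistic.

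### 3.2. The number of factors

**Theorem 4.** *In the normal model, assume $\mathcal H$ and (A1), and let $d_1=d_2=1$ and $\mathbf B_1=\mathbf B_2=(1,\ldots,1)^\top$. Each of the following choices, made for both $g$, satisfies (A2) and (A3).*

*(i) If $\boldsymbol\Psi_g=\mathrm{diag}(1,p^{-3},\ldots,p^{-3})$ and $k_{g,\max}\ge2$, then $\mathbb P(\widehat d_g=d_g)\to0$.*

*(ii) Let $m\to\infty$ with $m\le p-2$. If $\boldsymbol\Psi_g=\mathrm{diag}\{(p/m)\mathbf I_m,\ p^{-2m-3}\mathbf I_{p-m}\}$ and $k_{g,\max}\ge m+1$, then $T_{FA}\rightsquigarrow Q+2+\gamma+\gamma^{-1}$.*

*Proof.* Given in Appendix F. □

By part (i), Theorem 2 covers models that no argument based on exact selection can reach. In part (ii), the choice $k_{g,\max}=m+1$ gives $k_{g,\max}s^2/p^2\to2$, so $o(p^2)$ cannot be relaxed to $O(p^2)$ in Theorem 2(i). The choice $m=\lfloor\sqrt p\rfloor$ shows that an upper bound proportional to $p$, however small the constant, needs a noise condition beyond (A3).

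## 4. Concluding remarks

The null limit of $T_{FA}$ rests on two properties of the selected number of factors: $\widehat d_g\ge d_g$ w.p.a.1, and $\widehat d_gs^2=o_{\mathbb P}(p^2)$. Any selection rule with these properties gives the same limit. Since $T_{FA}-T$ does not involve the means, it is also negligible under every alternative.

For fixed $k_{g,\max}$, Theorems 1-3 show that (A3) is exactly the condition under which the conclusion of HNP holds for all admissible factor and noise laws. For growing $k_{g,\max}$, Theorem 2 covers the range supported by the original argument, and Theorem 4 shows that some restriction is unavoidable. We do not claim that cases (i) and (ii) exhaust the growing bounds for which the limit holds.

## Appendix: Proof of main results

### A. Technical lemmas

We use two textbook inequalities, the second only for Theorem 2(ii).

*Weyl's inequality* (Horn and Johnson, 1991, Theorem 3.3.16). For matrices of equal size, $\sigma_{i+j-1}(\mathbf M+\mathbf N)\le\sigma_i(\mathbf M)+\sigma_j(\mathbf N)$ for all $i,j\ge1$.

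*The Efron-Stein inequality* (Boucheron et al., 2013, Theorem 3.1). Let $f$ be a square-integrable function of finitely many independent random elements, and let $f^{(j)}$ result from replacing the $j$th by an independent copy. Then $\mathrm{var}(f)\le\frac12\sum_j\mathrm E(f-f^{(j)})^2$.

**Lemma A1.** *Let $\mathbf X=\mathbf L+\mathbf U$ with $\mathrm{rank}(\mathbf L)\le r$, and put $\mathbf S=\mathbf X\mathbf X^\top$ and $\mathbf W=\mathbf U\mathbf U^\top$. For all $j\ge1$,*

$$\lambda_{j+r}(\mathbf S)\le\lambda_j(\mathbf W),\qquad \lambda_{j+r}(\mathbf W)\le\lambda_j(\mathbf S), \tag{A.1}$$

$$\big|\lambda_j(\mathbf S)^{1/2}-\lambda_j(\mathbf L\mathbf L^\top)^{1/2}\big|\le\|\mathbf W\|_F^{1/2}. \tag{A.2}$$

*Proof.* For (A.1), apply Weyl's inequality to $\mathbf X=\mathbf L+\mathbf U$ and $\mathbf U=\mathbf X-\mathbf L$, using $\sigma_{r+1}(\mathbf L)=0$. For (A.2), apply it to $\mathbf X=\mathbf L+\mathbf U$ and $\mathbf L=\mathbf X-\mathbf U$, using $\sigma_1(\mathbf U)^2\le\|\mathbf W\|_F$. □

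**Lemma A2.** *Let $\mathbf W_g$ be the sample covariance matrix of the vectors $\boldsymbol\Psi_g^{1/2}\boldsymbol\epsilon_{gi}$, $i\in[\![n_g]\!]$. Under (A1),*

$$\mathrm E\,\mathrm{tr}(\mathbf W_g)=\mathrm{tr}(\boldsymbol\Psi_g),\qquad \mathrm{var}\{\mathrm{tr}(\mathbf W_g)\}=O(s^2),\qquad \mathrm E\|\mathbf W_g\|_F^2=O(s^2).$$

*Proof.* The entries of $\mathbf W_g$ are $w_{jk}=(\psi_{gj}\psi_{gk})^{1/2}\boldsymbol\xi_j^\top\mathbf H\boldsymbol\xi_k/(n_g-1)$. Here the vectors $\boldsymbol\xi_j=(\epsilon_{gij})_{i\le n_g}$ are independent, and $\mathbf H$ is the centering projection, of rank $n_g-1$.

The diagonal entries are independent with means $\psi_{gj}$. Since $0\le w_{jj}\le2\psi_{gj}\|\boldsymbol\xi_j\|^2/n_g$, Jensen's inequality gives $\mathrm Ew_{jj}^2\le4\kappa\psi_{gj}^2$. This proves the first two claims.

For $j\ne k$, we have $\mathrm E(\boldsymbol\xi_j^\top\mathbf H\boldsymbol\xi_k)^2=\mathrm{tr}(\mathbf H^2)=n_g-1$. Therefore

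$$\mathrm E\|\mathbf W_g\|_F^2\le4\kappa s^2+\frac{\{\mathrm{tr}(\boldsymbol\Psi_g)\}^2}{n_g-1}\le\Big(4\kappa+\frac p{n_g-1}\Big)s^2. \qquad\square$$

### B. Proof of Theorem 1

Under $\mathcal H$, $\sqrt n(\overline{\mathbf x}_1-\overline{\mathbf x}_2)=\mathbf B\mathbf y+\mathbf e$, where bars denote sample means and

$$\mathbf y=(\sqrt{n_1}\,\overline{\mathbf z}_1^\top,\sqrt{n_2}\,\overline{\mathbf z}_2^\top)^\top,\qquad \mathbf e=\sqrt n\,(\boldsymbol\Psi_1^{1/2}\overline{\boldsymbol\epsilon}_1-\boldsymbol\Psi_2^{1/2}\overline{\boldsymbol\epsilon}_2).$$

Thus

$$pT=\mathbf y^\top\mathbf B^\top\mathbf B\mathbf y+2\mathbf y^\top\mathbf B^\top\mathbf e+\{\|\mathbf e\|^2-\mathrm{tr}(\boldsymbol\Psi_0)\}. \tag{B.1}$$

The central limit theorem gives $\mathbf y\rightsquigarrow\mathcal N_D(\mathbf 0,\mathbf I_D)$. The vector $\mathbf e$ has independent centered coordinates and covariance matrix $\boldsymbol\Psi_0$. Each coordinate is a linear combination of independent noise entries, so expanding the fourth power gives $\mathrm Ee_j^4\le\kappa(\mathrm Ee_j^2)^2$. Hence

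$$\mathrm E\|\mathbf B^\top\mathbf e\|^2\le\|\boldsymbol\Psi_0\|_F\,\mathrm{tr}(\mathbf B^\top\mathbf B)=O(sp),\qquad \mathrm{var}(\|\mathbf e\|^2)\le\kappa\|\boldsymbol\Psi_0\|_F^2=O(s^2).$$

Both bounds are $o(p^2)$ and $\|\mathbf y\|=O_{\mathbb P}(1)$, so the last two terms of (B.1) are $o_{\mathbb P}(p)$. Thus $T=\mathbf y^\top\mathbf A\mathbf y+o_{\mathbb P}(1)$, and diagonalizing $\mathbf A$ gives $T\rightsquigarrow Q$. □

### C. Proof of Theorem 2

Fix $g$, and omit it from $d_g,\widehat d_g,k_{g,\max},ER_g,\mathbf S_g,\mathbf W_g$ and $\boldsymbol\Psi_g$. Since $n/n_g=O(1)$, it suffices to prove $\widehat{\mathrm{tr}(\boldsymbol\Psi)}-\mathrm{tr}(\boldsymbol\Psi)=o_{\mathbb P}(p)$.

Let $\mathbf X$, $\mathbf F$ and $\mathbf U$ have as columns the vectors $\mathbf x_{gi}$, $\mathbf z_{gi}$ and $\boldsymbol\Psi^{1/2}\boldsymbol\epsilon_{gi}$, each centered at its sample mean and divided by $\sqrt{n_g-1}$. Then $\mathbf X=\mathbf B_g\mathbf F+\mathbf U$, $\mathbf S=\mathbf X\mathbf X^\top$ and $\mathbf W=\mathbf U\mathbf U^\top$. So Lemma A1 applies with $r=d$.

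*Step 1: there is no underestimation.* By the law of large numbers, $\mathbf F\mathbf F^\top\to\mathbf I_d$ in probability. The matrix $\mathbf B_g\mathbf F\mathbf F^\top\mathbf B_g^\top/p$ has the same nonzero eigenvalues as $(\mathbf F\mathbf F^\top)^{1/2}(\mathbf B_g^\top\mathbf B_g/p)(\mathbf F\mathbf F^\top)^{1/2}$, which tends to $\mathbf A_{gg}$. Lemma A2 gives $\|\mathbf W\|_F=o_{\mathbb P}(p)$. Hence, by (A.2),

$$\lambda_j(\mathbf S)/p\xrightarrow{\mathbb P}\lambda_j(\mathbf A_{gg})>0\quad(j\le d),\qquad \lambda_{d+1}(\mathbf S)/p\xrightarrow{\mathbb P}0.$$

So $ER(k)=O_{\mathbb P}(1)$ for $k<d$, while $ER(d)\to\infty$ in probability. Therefore $\widehat d\ge d$ w.p.a.1.

*Step 2: overestimation costs little.* For every $k\ge d$, the Cauchy-Schwarz inequality and (A.1) give

$$\mathrm{tr}(\mathbf W)-\sqrt{2k}\,\|\mathbf W\|_F\ \le\sum_{j>k+d}\lambda_j(\mathbf W)\ \le\ \sum_{j>k}\lambda_j(\mathbf S)\ \le\ \mathrm{tr}(\mathbf W). \tag{C.1}$$

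These inequalities are deterministic, so w.p.a.1 we may take $k=\widehat d$. By Lemma A2,

$$\big|\widehat{\mathrm{tr}(\boldsymbol\Psi)}-\mathrm{tr}(\boldsymbol\Psi)\big|\le|\mathrm{tr}(\mathbf W)-\mathrm{tr}(\boldsymbol\Psi)|+(2\widehat d\,)^{1/2}\|\mathbf W\|_F=\widehat d^{\,1/2}\,O_{\mathbb P}(s).$$

The theorem therefore follows from

$$\widehat d\,s^2=o_{\mathbb P}(p^2). \tag{C.2}$$

In case (i), this holds because $\widehat d\le k_{\max}$, and the proof is complete.

*Step 3: case (ii).* Now $s^2=O(p)$, so it suffices to show $\widehat d=o_{\mathbb P}(p)$. Choose $a>0$ with $\mathrm{tr}(\boldsymbol\Psi)\ge2ap$ for large $n$, and let $N$ be the number of eigenvalues of $\mathbf W$ exceeding $a$. Then $\mathrm{tr}(\mathbf W)\le ap+\sqrt N\|\mathbf W\|_F$. Taking expectations and using the Cauchy-Schwarz inequality,

$$a^2p^2\le\mathrm EN\cdot\mathrm E\|\mathbf W\|_F^2 .$$

As $\mathrm E\|\mathbf W\|_F^2=O(p)$, there is a constant $c_g\in(0,1]$ such that $\mathrm EN\ge2c_gp$ for large $n$.

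The $p$ rows of $\mathbf U$ are independent. By (A.1) with $r=1$, replacing one row changes $N$ by at most one. The Efron-Stein inequality gives $\mathrm{var}(N)\le p/2$, so $N\ge c_gp$ w.p.a.1.

On that event $\widehat d+1+d\le N$, and (A.1) yields $\lambda_{\widehat d+1}(\mathbf S)>a$. Since $\widehat d$ maximizes the ratio,

$$\mathrm{tr}(\mathbf S)\ge\widehat d\,\lambda_{\widehat d}(\mathbf S)\ge a\,\widehat d\,ER(\widehat d\,)\ge a\,\widehat d\,ER(d).$$

Here $\mathrm E\,\mathrm{tr}(\mathbf S)\le2\,\mathrm{tr}(\mathbf B_g^\top\mathbf B_g)+2\sqrt p\,s=O(p)$, and $ER(d)\to\infty$ in probability by Step 1. Hence $\widehat d=o_{\mathbb P}(p)$. □

### D. Proof of Corollary 1

The matrix with columns $\mathbf x_{0i}/\sqrt{n_0-1}$ equals $\mathbf B\mathbf F_0+\mathbf U_0$. Here $\mathbf F_0$ stacks the centered, scaled factors of the two samples, and $\mathbf U_0$ is the noise part. By the law of large numbers and the independence of the samples, $\mathbf F_0\mathbf F_0^\top\to\mathbf I_D$ in probability.

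In the positive semidefinite order, $(\mathbf u-\mathbf v)(\mathbf u-\mathbf v)^\top\preceq2\mathbf u\mathbf u^\top+2\mathbf v\mathbf v^\top$. Hence

$$\mathbf W_0:=\mathbf U_0\mathbf U_0^\top\preceq\frac{2n}{n_0-1}(\mathbf W_1+\mathbf W_2),$$

and so $\|\mathbf W_0\|_F=O_{\mathbb P}(s)$. As in Step 1, (A.2) gives $\lambda_\ell(\mathbf S_0)/p\to\lambda_\ell(\mathbf A)$ in probability for $\ell\le D$. By (A.1) and (C.2),

$$\sum_{D<\ell\le\widehat D}\lambda_\ell(\mathbf S_0)\le\widehat D^{1/2}\|\mathbf W_0\|_F=o_{\mathbb P}(p).$$

Since $\widehat D\ge D$ w.p.a.1, it follows that $\mathrm E(|\widehat Q-Q|\mid\text{data})=o_{\mathbb P}(1)$. Markov's inequality gives the first claim.

The distribution function of $Q$ is continuous, and strictly increasing on $(0,\infty)$. Thus the conditional distribution function of $\widehat Q$ converges to it in probability at every point, and $\widehat t_\alpha$ converges in probability to the $(1-\alpha)$-quantile of $Q$. Theorem 2 and Slutsky's theorem give the second claim. □

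### E. Proof of Theorem 3

Let $R$ be either $T$ or $T_{FA}$, and let $V=(n/p)\|\overline{\mathbf x}_1-\overline{\mathbf x}_2\|^2$. The difference $R-V$ is a function of $(\mathbf S_1,\mathbf S_2)$, so by normality it is independent of $V$. Also $\sqrt n(\overline{\mathbf x}_1-\overline{\mathbf x}_2)\sim\mathcal N_p(\mathbf 0,\boldsymbol\Omega)$ with $\boldsymbol\Omega=\mathbf B\mathbf B^\top+\boldsymbol\Psi_0$.

The chi-square characteristic function, together with $\boldsymbol\Omega\succeq\mathbf B\mathbf B^\top$ and $\boldsymbol\Omega\succeq\boldsymbol\Psi_0$, gives

$$
\begin{aligned}
|\mathrm Ee^{\mathrm iR/2}|^{-4}\ge|\mathrm Ee^{\mathrm iV/2}|^{-4}&=\prod_{j=1}^p\Big\{1+\frac{\lambda_j(\boldsymbol\Omega)^2}{p^2}\Big\}\\
&\ge\Big\{1+\sum_{j>D}\frac{\lambda_j(\boldsymbol\Psi_0)^2}{p^2}\Big\}\prod_{j=1}^D\Big\{1+\frac{\lambda_j(\mathbf B^\top\mathbf B)^2}{p^2}\Big\}.
\end{aligned}
$$

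If $R\rightsquigarrow Q$, both the leftmost expression and the last product tend to $\prod_{j\le D}\{1+\lambda_j(\mathbf A)^2\}$. Hence $\sum_{j>D}\lambda_j(\boldsymbol\Psi_0)^2=o(p^2)$. The first $D$ eigenvalues of $\boldsymbol\Psi_0$ are $o(p)$ by (A2). Therefore $s^2\le\|\boldsymbol\Psi_0\|_F^2=o(p^2)$. □

### F. Proof of Theorem 4

In (i), $s^2\to2$. In (ii), $s^2\sim2p^2/m$. Since every $\mathbf A_{gh}$ equals $1$, (A2) and (A3) hold in both cases. We use the notation of Appendix C. Its Step 1 needs only (A1)-(A3), and gives $\lambda_1(\mathbf S)/p\to1$ in probability.

Suppose that all noise variances after the first $m$ equal $\delta$. Move the first $m$ rows of $\mathbf U$ into the low-rank part of $\mathbf X$, whose rank is then at most $m+1$. By (A.1),

$$\lambda_{m+2}(\mathbf S)\le\sum_{j>m}w_{jj}=O_{\mathbb P}(p\delta). \tag{F.1}$$

For (i), take $m=1$ in (F.1) to get $\lambda_3(\mathbf S)=O_{\mathbb P}(p^{-2})$. The leading $2\times2$ block of $\mathbf S$ converges in probability to $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, whose eigenvalues exceed $1/3$. By the min-max principle, $\lambda_2(\mathbf S)\ge1/3$ w.p.a.1. Thus $ER(1)=O_{\mathbb P}(p)$ and $1/ER(2)=O_{\mathbb P}(p^{-2})$, so $\widehat d\ne1$ w.p.a.1.

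For (ii), (F.1) gives $\lambda_{m+2}(\mathbf S)/\lambda_1(\mathbf S)\le p\delta=p^{-2(m+1)}$ w.p.a.1. On this event one of $ER(1),\ldots,ER(m+1)$ is at least $p^2$, and hence so is $ER(\widehat d\,)$. Consequently

$$0\le\widehat{\mathrm{tr}(\boldsymbol\Psi)}\le p\,\lambda_{\widehat d+1}(\mathbf S)\le\lambda_1(\mathbf S)/p=O_{\mathbb P}(1),$$

whereas $\mathrm{tr}(\boldsymbol\Psi)/p\to1$. Therefore $T_{FA}-T=n/n_1+n/n_2+o_{\mathbb P}(1)$, and Theorem 1 gives the stated limit. □
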